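# The price of conditioning in uniform convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive nearest neighbor rule of Balsubramani, Dasgupta, Freund and Moran uses confidence intervals of radius $\sqrt{w/k}$ for the average label in a region holding $k$ of the $n$ training points. These must be valid for a whole class of regions at once, and $w=O(d\log n)$ is known to suffice for VC dimension $d$. We determine the smallest valid $w$ for every class.

Up to universal constants, it is the logarithm of a packing number for Jaccard similarity. It grows at one of exactly four rates: $1$, $\log\log n$, $\log n$ or $n$. In the two middle cases we find the leading constant and show that no estimator improves on the empirical average. For balls in $\mathbb R^D$ the answer is $(2\lceil D/2\rceil+o(1))\log n$. This is also the exact threshold for the uniform guarantee of the adaptive rule.

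## 1 Introduction

We ask how wide confidence intervals for conditional averages must be if they are to hold over a class $\mathcal B$ of regions. Draw $n$ points with labels in $\{\pm1\}$. A region $B$ receives $\#_n(B)$ of them, and their average label $\eta_n(B)$ estimates the true average $\eta(B)$. We want the least $w$ such that, for every distribution and with high probability,

$$|\eta_n(B)-\eta(B)|\le\sqrt{w/\#_n(B)}\qquad\text{for all }B\in\mathcal B.\tag{1}$$

Balsubramani, Dasgupta, Freund and Moran [BDFM19] built their adaptive nearest neighbor rule, AKNN, on this inequality. They proved it with $w=O(d\log n)$ for classes of VC dimension $d$. They also noticed that the logarithm cannot simply be deleted, since singletons force $w=\Omega(\log n/\log\log n)$. So VC dimension, which settles the unconditional problem up to constants, does not settle this one. What takes its place?

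The errors in two regions are nearly independent when the regions have small Jaccard similarity, that is, when their intersection is small compared with their union. The largest of $N$ such normalized errors is of order $\sqrt{\log N}$. We show that this is the only obstruction: counting regions with pairwise similarity at most $1/2$ determines $w$ up to universal constants, for every class and every $n$.

Regions can be dissimilar because they lie side by side, which costs $\log n$, or because they have very different sizes, which costs $\log\log n$. There are no rates in between. The leading constant of the $\log n$ rate depends on how many subsets *of bounded size* the class can cut from $n$ points. This can be far smaller than the growth function. Some examples follow.

| Class | Optimal $w$, to first order |
|---|---|
| Complements of singletons | $\Theta(1)$ |
| Thresholds, or Euclidean balls with a fixed center | $2\log\log n$ |
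| Singletons, or intervals | $2\log n$ |
| Halfspaces in $\mathbb R^D$, $D\ge2$ | $2\lfloor D/2\rfloor\log n$ |
| Balls in $\mathbb R^D$ | $2\lceil D/2\rceil\log n$ |
| Any class of infinite VC dimension | $\Theta(n)$ |

### 1.1 Relation to other work on uniform convergence

The conditional bound of [BDFM19, Theorem 8] has since been used in multi-group learning [TH22]. It comes from relative deviation inequalities that charge for the full growth function, as do recent refinements of those inequalities [Por26].

Alexander [Ale87] and Giné and Koltchinskii [GK06] bound normalized empirical processes by a distribution-dependent capacity plus an iterated logarithm. Hanneke and Yang [HY15] identify the worst-case capacity with the star number, which also governs the logarithm in realizable learning [Han16]. The *order* of our $\log\log n$ upper bound can be assembled from these results. The Ramsey argument relating stars and chains is from [LKFS22]. A different four-way classification, for learning curves of empirical risk minimization, appears in [HX24].

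The closest relatives of our packing number are the local entropy of Zhivotovskiy and Hanneke [ZH18] and the doubling constant in [KZ20], which were developed for excess risk and for $\epsilon$-nets. We also use the shallow packing lemma from computational geometry [DEG16, Mus16].

Exact constants are classical in special cases. Partial sums give $2\log\log n$ [DE56]. Scans by simple shapes over a regular grid give $2\log n$ in any fixed dimension [ADH05].

To our knowledge, three things here are new: the characterization for all classes and sample sizes, the worst-case leading constant for every VC class with unbounded $w$, and the matching lower bounds against arbitrary estimators.

**Organization.** Section 2 fixes notation. Section 3 gives the finite-sample characterization, Section 4 the four rates, and Section 5 the application to AKNN. The longer proofs are in the appendices.

## 2 Setup

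Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mu$. Write $\eta(x)=\mathbb E(Y\mid X=x)$, and call $\eta(B)=\mathbb E(Y\mid X\in B)$ the *bias* of $B$.

The class $\mathcal B$ has a nonempty member. To avoid measurability issues, classes are countable or consist of pointwise limits of a countable subclass, as closed balls do. All suprema may then be taken over that subclass.

An estimator assigns a number $\hat\eta(B)$ to each $B$, given $n$ i.i.d. examples. Its loss is

$$Z(\hat\eta)=\sup_{B\in\mathcal B:\ \mu(B)>0}\#_n(B)\,\big(\hat\eta(B)-\eta(B)\big)^2,$$

where regions containing no examples contribute zero.

Let $w_n(\mathcal B,\delta)$ be the infimum of those $w$ for which $\Pr(Z(\eta_n)>w)\le\delta$ under every $P$. Let $w_n^*(\mathcal B,\delta)$ be the same infimum when any estimator is allowed, even one that knows $\mu$. Then $w_n^*\le w_n\le4n$.

The *trace* of $B$ on a sequence $x_1,\dots,x_m$ is $\{i:x_i\in B\}$. When the sequence is fixed, we identify sets with their traces. Logarithms are natural, and $C,c>0$ denote universal constants that may change between occurrences.

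## 3 Jaccard dimension and finite-sample bounds

Call a family of nonempty traces *separated* if any two of them satisfy $|B\cap B'|\le\frac12|B\cup B'|$. The *Jaccard dimension* $J_n(\mathcal B)$ is the logarithm of the largest size of a separated family on a sequence of at most $n$ points. Points may be repeated.

**Theorem 1 (Conditional uniform convergence).** Let $\mathcal A,\mathcal B$ be classes of events in any probability space, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta$, for all $A\in\mathcal A$ and all $B\in\mathcal B$ with $P(B),P_n(B)>0$,

$$|P_n(A\mid B)-P(A\mid B)|\le C\sqrt{\frac{\mathrm{VC}(\mathcal A)+J_n(\mathcal B)+\log(2/\delta)}{\#_n(B)}}.$$

**Theorem 2 (Optimal width).** For every $\mathcal B$, every $n\ge1$ and every $0<\delta\le1/8$,

$$c\min\{n,\ J_n(\mathcal B)+\log(1/\delta)\}\le w_n^*\le w_n\le C\min\{n,\ J_n(\mathcal B)+\log(1/\delta)\}.$$

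### 3.1 A comparison with VC dimension

Sauer's lemma gives $J_n(\mathcal B)\le\mathrm{VC}(\mathcal B)\log(n+1)$. Thus Theorem 1 contains [BDFM19, Theorem 8] up to the constant. It also shows that $\mathrm{VC}(\mathcal A)$ never needs a logarithmic factor.

Conversely, suppose $\mathcal B$ shatters $d'\le n$ points. Two random subsets of them violate the separation inequality with probability at most $e^{-cd'}$, by Hoeffding's inequality. A union bound then produces an exponentially large separated family, so

$$d'\le C\,(J_n(\mathcal B)+1).\tag{2}$$

The next lemma explains why the single threshold $1/2$ is enough. Traces of any given size behave like a class of VC dimension $O(J_n+1)$ on a ground set of that size.

**Lemma 3.** Fix a sequence of at most $n$ points, a number $k>0$ and an integer $i\ge1$, and put $J=J_n(\mathcal B)$. The traces $A\cap B$ with $|B|\le k$ have a Hamming cover of radius $2\cdot2^{-i}k$ and log-cardinality at most $Ci\,(\mathrm{VC}(\mathcal A)+J+1)$.

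*Proof.* We build at most $(e^J+1)^i$ *containers* at level $i$, each of size at most $2k$. Every trace $B$ with $|B|\le k$ will satisfy $|B\setminus U|\le2^{-i}k$ for some container $U$. At level $0$, take $U=\emptyset$.

Given a container $U$ at level $i$, consider the nonempty sets $B\setminus U$ of size at most $2^{-i}k$. These are traces on a subsequence, so a maximal separated family of them has at most $e^J$ members. By maximality, more than half of each such $B\setminus U$ lies in one member $R$. Take $U$ and all the sets $U\cup R$ as containers at the next level. Sizes stay below $k\sum_{j\ge0}2^{-j}=2k$.

Inside each level-$i$ container, cover $\mathcal A$ and $\mathcal B$ at radius $2^{-i-1}k$ and intersect the centers. By Haussler's bound (F1 in Appendix A.1) and (2), these covers have the required size. The part of $A\cap B$ outside the container adds at most $2^{-i}k$ to the radius. ∎

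## 4 Four rates

Points $x_1,\dots,x_m$ and sets $B_1,\dots,B_m\in\mathcal B$ form a *star* of size $m$ if $x_j\in B_i\iff j=i$. They form a *chain* if $x_j\in B_i\iff j\le i$. Let

$$T_k(n)=\text{the largest number of traces of size at most }k\text{ on a set of at most }n\text{ points}.$$

**Theorem 4 (Four rates, with sharp constants).** Fix $\mathcal B$ and $0<\delta\le1/8$. As $n\to\infty$, both $w_n$ and $w_n^*$ equal:

1. $\Theta(1)$, if stars and chains have bounded size.
2. $(2+o(1))\log\log n$, if stars have bounded size and chains do not.
3. $(2+o(1))\log T_{k_n}(n)$, for every $k_n\to\infty$ slowly enough, if stars have unbounded size and the VC dimension is finite.
4. $\Theta(n)$, if the VC dimension is infinite.

In case 3 the rate is $\Theta(\log n)$, with lower constant at least $2$. If moreover $T_k(n)=n^{\rho+o(1)}$ for each sufficiently large fixed $k$, the rate is $(2\rho+o(1))\log n$.

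Case 4 follows from Theorem 2 and (2). Case 1 follows from Theorem 2 and the next lemma. Cases 2 and 3 are proved in Appendix B.

**Lemma 5.** Suppose all stars have size at most $s$.

(a) Under any finite measure, the union of the members of mass at most $q$ has mass at most $sq$. (The union is taken within the countable subclass.)

(b) If chains also have bounded size, then $\sup_nJ_n(\mathcal B)<\infty$.

*Proof.* (a) Take finitely many such members and pass to a minimal subfamily with the same union. Each remaining set has a point that the others miss, so they form a star and number at most $s$. Countable unions follow by continuity.

(b) Split a separated family into dyadic size ranges $(k,2k]$. By (a), the traces in one range lie within $2sk$ indices. Their pairwise distances exceed $k/2$, and $\mathrm{VC}(\mathcal B)\le s$. By Haussler's bound there are at most $(Cs)^s$ of them.

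It remains to bound the number of occupied ranges. Choose one trace from every second occupied range. Their sizes more than double at each step, so each $B_i$ has a point $x_i$ outside all earlier ones. Color each pair $j<i$ according to whether $x_j\in B_i$. A monochromatic set of indices gives a star or a chain, and Ramsey's theorem finishes the proof. ∎

## 5 The adaptive nearest neighbor rule in Euclidean space

**Lemma 6.** Let $r=\lceil D/2\rceil$. For closed balls in $\mathbb R^D$ and fixed $k\ge r$, we have $T_k(n)=\Theta(n^r)$. Moreover, for each $m$ there are $r$ groups of $m$ points such that every choice of one point per group is the trace of a ball.

*Proof.* The map $x\mapsto(x,\|x\|^2)$ turns balls into halfspaces of $\mathbb R^{D+1}$. For fixed $k$ and $D$, such halfspaces cut $O(n^{\lfloor(D+1)/2\rfloor})$ subsets of size at most $k$ from any $n$ points [CS89]. This is the upper bound.

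For the lower bound, place $m$ points on each of $r$ mutually orthogonal great circles of the unit sphere in $\mathbb R^{2r}$. Choose a point $z_j$ from the $j$th group. The cap $\{z:\langle z,z_1+\dots+z_r\rangle\ge1\}$ meets the circles exactly in $z_1,\dots,z_r$. Stereographic projection from an unused point of the first circle maps all these caps to closed balls in $\mathbb R^{2r-1}\subseteq\mathbb R^D$. ∎

Hence $w_n\sim2\lceil D/2\rceil\log n$ for balls. The same argument, without lifting or projection, gives the entry for halfspaces in the introduction.

Given a query $x$, AKNN finds the smallest ball $B$ around $x$ with $|\eta_n(B)|>\Delta(n,\#_n(B))$ and outputs the sign of $\eta_n(B)$. It abstains if there is no such ball.

Its guarantee uses the following notions from [BDFM19]. Let $B^p$ be the smallest ball around $x$ with mass at least $p$. The point $x$ is *$(p,\gamma)$-salient* if $|\eta(B^p)|\ge\gamma$ and the biases of $B^p$ and of all smaller concentric balls have the same strict sign as $\eta(x)$. The *advantage* $\mathrm{adv}(x)$ is the supremum of $p\gamma^2$ over such pairs.

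**Theorem 7 (Exact threshold for AKNN).** Run AKNN in Euclidean $\mathbb R^D$ with $\Delta(n,k)=\sqrt{\kappa(\log n)/k}$.

(a) If $\kappa>2\lceil D/2\rceil$, there is a constant $C_{\kappa,D}$ with the following property. With probability $1-o(1)$, uniformly in $P$, the rule outputs $\mathrm{sign}\,\eta(x)$ at every $x\in\mathrm{supp}(\mu)$ with $\mathrm{adv}(x)\ge C_{\kappa,D}(\log n)/n$.

(b) If $0<\kappa<2\lceil D/2\rceil$, there are distributions $P^{(n)}$ under which, with probability $1-o(1)$, the rule outputs the wrong sign at some $x\in\mathrm{supp}(\mu)$ with $\mathrm{adv}(x)\ge1/4$.

For fixed $\delta$, the uniform guarantee of [BDFM19] uses, to first order, $\Delta=c_1\sqrt{(D+1)(\log n)/k}$ with a large constant $c_1$. By Theorem 7, every $c_1>1$ works asymptotically, and in odd dimensions no $c_1<1$ does.

## Appendix A: Analysis and proofs

### A.1 Packing and deviation bounds

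We use four published results. In each, $d\ge1$.

**(F1)** [Hau95] A family of subsets of an $m$-point set with VC dimension at most $d$ and pairwise Hamming distances at least $\epsilon m$, where $0<\epsilon\le1$, has at most $(C/\epsilon)^d$ members.

**(F2)** (Dudley's inequality; see [Ver18, §8.1].) Let $V\subset\mathbb R^n$ lie in the centered Euclidean ball of radius $a$. Suppose that for some $h\ge1$ and each $\epsilon\in(0,1)$ it has an $\epsilon a$-cover of size at most $(2/\epsilon)^h$. For independent random signs $\sigma$, we have $\sup_{v\in V}|\langle\sigma,v\rangle|\le Ca\sqrt{h+u}$ with probability at least $1-e^{-u}$.

**(F3)** (Shallow packing [Mus16].) Let $\mathrm{VC}(\mathcal B)\le d$ and $0<\epsilon\le1$. Suppose a subfamily has $\mu(B)\le2p$ for each member and $\mu(B\triangle B')>\epsilon p$ for each pair. Then it has at most $C\,T_k(m)$ members whenever $k\ge Cd/\epsilon$ and $m\ge Cd/(\epsilon p)$. The lemma is usually stated for counting measure. The general case follows by approximating $\mu$ by a multiset on each finite subfamily.

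**(F4)** ([GK06], or [CCK14, Corollary 5.1], combined with [Bou02].) Let $\mathcal E$ have VC dimension at most $d$. Suppose each member has probability at most $q$ and their union has probability at most $\Lambda q$, where $\Lambda\ge3$. For $H\ge d\log\Lambda$, with probability at least $1-e^{-H}$,

$$\sup_{E\in\mathcal E}|\#_n(E)-nP(E)|\le C\big(\sqrt{nqH}+H\big).$$

### A.2 Proof of Theorem 1

Put $J=J_n(\mathcal B)$ and $t=C_0(\mathrm{VC}(\mathcal A)+J+\log(2/\delta))$, with $C_0$ a large universal constant. Add the whole space to $\mathcal A$, which raises its VC dimension by at most one. We first show that with probability at least $1-\delta$, for all $A$ and $B$,

$$|\#_n(A\cap B)-nP(A\cap B)|\le\sqrt{t\,(\#_n(B)+nP(B))}.\tag{3}$$

*Symmetrization.* Suppose $(A,B)$ violates (3), and draw a second sample with counts $\#'_n$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both

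$$|\#_n'(A\cap B)-nP(A\cap B)|\le2\sqrt{nP(B)}\quad\text{and}\quad\#_n'(B)\le4nP(B).$$

In that case

$$|\#_n(A\cap B)-\#_n'(A\cap B)|>\tfrac12(\sqrt t-2)\sqrt{\#_n(B)+\#'_n(B)}.\tag{4}$$

It therefore suffices to bound by $\delta/2$ the probability that some pair satisfies (4). Fix the two samples $(z_l)$ and $(z'_l)$, and swap each pair $z_l,z_l'$ independently with probability $1/2$.

*One size range.* Consider the sets $B$ whose combined count lies in $(k/2,k]$. The vectors $(1_{A\cap B}(z_l)-1_{A\cap B}(z_l'))_l$ have norm at most $\sqrt k$. Their squared distances are at most twice the Hamming distances on the double sample. Apply Lemma 3 to each half and take the product of the covers. Then (F2) bounds the left side of (4) by

$$C\sqrt{k\,(\mathrm{VC}(\mathcal A)+J+1+u)},$$

except with probability $e^{-u}$.

*The number of ranges.* Traces whose sizes differ by a factor of at least two are separated. So each half has at most $2e^J$ occupied dyadic size ranges. A combined count is within a factor of two of the larger half-count, so it falls in one of at most $8e^J$ ranges. Taking $u=J+\log(16/\delta)$ proves (3).

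*Conclusion.* Solving (3) for $nP(B)$, with $A$ the whole space, gives

$$nP(B)\le3\max\{\#_n(B),t\}.\tag{5}$$

The theorem is trivial when $\#_n(B)<t$. Otherwise write $q=P(A\mid B)$. Then

$$\#_n(B)\,(P_n(A\mid B)-q)=[\#_n(A\cap B)-nP(A\cap B)]-q\,[\#_n(B)-nP(B)].$$

By (3) and (5), this is at most $4\sqrt{t\,\#_n(B)}$ in absolute value. ∎

### A.3 Proof of Theorem 2

The upper bound follows from $w_n\le4n$ and Theorem 1, applied to the single event $\{Y=1\}$.

*The confidence term.* Put all the mass on one point of a member of $\mathcal B$. Give it bias $\beta$ or $-\beta$, where $n\beta^2=\min\{n/4,\frac1{12}\log(1/\delta)\}$. The two sample laws have Kullback–Leibler divergence at most $3n\beta^2$. By the Bretagnolle–Huber inequality, any test errs under one of them with probability at least $\frac14\delta^{1/4}>\delta$. An estimate with loss below $n\beta^2$ reveals the sign. Hence $w_n^*\ge n\beta^2$.

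This also handles bounded $J=J_n(\mathcal B)$. It remains to prove $w_n^*\ge cJ$ when $J$ is large. Note that $J\le n$.

*Making the sets heavy.* We claim there are a measure $\mu$ and at least $e^{J/2}$ sets $B_i\in\mathcal B$ with

$$n_i:=n\mu(B_i)\ge J/3,\qquad\mu(B_i\cap B_j)\le\tfrac12\mu(B_i\cup B_j)\quad(i\ne j).$$

Start from a separated family of size $e^J$. If half of its traces have size at least $J$, take $\mu$ uniform on the sequence.

Otherwise, at least $e^J/(2J)$ traces have a common size $k<J$. Form $W$ by keeping each index independently with probability $\alpha=k/J$. For each of these traces $B$, Markov's inequality on the indices outside $B$ gives

$$\Pr(B\subseteq W,\ |W|\le k+2\alpha n)\ge\alpha^k/2\ge e^{-J/e}/2.$$

Since $k\le\alpha n$, some $W$ of size at most $3\alpha n$ contains at least $e^{J/2}$ of the traces entirely. The uniform measure on $W$ proves the claim.

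*Testing.* Put $t=J/8$ and $\beta_i=\sqrt{t/n_i}\le1$. Let $Q_i$ be the law of the sample when $\eta=\beta_i1_{B_i}$, and $Q_0$ its law when $\eta=0$. Then $\mathrm{KL}(Q_i\|Q_0)\le n_i\beta_i^2=t$.

Suppose some estimator is valid with $w=t/128$. Let $E_i$ be the event that $\#_n(B_i)\ge n_i/2$ and that the loss, computed for hypothesis $i$, is at most $w$. For large $J$, $Q_i(E_i)\ge1/2$.

The bias of $B_i$ is $\beta_i$ under hypothesis $i$. Under hypothesis $j\neq i$ it is

$$\beta_i\,\frac{\mu(B_i\cap B_j)}{\sqrt{\mu(B_i)\mu(B_j)}}\le\frac{\beta_i}{\sqrt2},$$

because $\mu(B_i)\mu(B_j)\ge\mu(B_i\cap B_j)\,\mu(B_i\cup B_j)$. On $E_i\cap E_j$, these two biases would differ by at most $2\sqrt{2w/n_i}=\beta_i/4$. So the events $E_i$ are disjoint, and one of them has $Q_0(E_i)\le e^{-J/2}$. Data processing now gives

$$J/8\ge\mathrm{KL}(Q_i\|Q_0)\ge Q_i(E_i)\log\frac1{Q_0(E_i)}-\log2\ge J/4-\log2,$$

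which is false for large $J$. ∎

### A.4 Proof of Theorem 7

(a) We follow the argument of [BDFM19]. By Theorem 4 and Lemma 6, inequality (1) holds for all balls with $w=\kappa\log n$, with probability $1-o(1)$ uniformly in $P$. So does (5), with $t=O(D\log n)$.

Let $x$ be $(p,\gamma)$-salient with $np\gamma^2\ge\frac12C_{\kappa,D}\log n$. For a large enough constant, (5) gives $\#_n(B^p)\ge np/3$, and so $\Delta(n,\#_n(B^p))<\gamma/2$. By (1), the ball $B^p$ triggers a prediction of the correct sign, and no smaller ball of positive mass triggers the opposite one. A ball of mass zero around $x$ is a singleton. Almost surely every such singleton holds at most one example, which cannot trigger a prediction.

(b) Use the groups of Lemma 6 with $m=\lfloor n/\log^3n\rfloor$, and fix one ball for each choice of one point per group. Define $P^{(n)}$ as follows.

- A point outside all these balls has mass $1/2$ and bias $1$.
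- The centers of the balls share mass $n^{-2}$ and have bias $n^{-2}$.
- The $rm$ group points share the remaining mass equally and have bias $n^{-2}$.

Every center is $(1,\frac12)$-salient with positive sign, so it has advantage at least $1/4$.

Up to total variation $O(1/n)$, we may sample as if the centers had no mass of their own and the group labels were fair coins. With probability $1-o(1)$, every group point then has count $(1+o(1))L$, where $L=n/(2rm)$.

Choose $\theta>0$ with $2r(1-\theta)>\kappa$, and set $\beta^2=2(1-\theta)(\log n)/L$. Given the counts, the standard moderate deviation estimate for binomials shows that each group point independently has empirical bias at most $-\beta$ with probability $n^{-1+\theta+o(1)}$. So with probability $1-o(1)$ each group contains such a point.

The ball $B$ selecting these $r$ points has $\#_n(B)\,\eta_n(B)^2>\kappa\log n$. This ball, and every smaller concentric ball containing examples, has negative empirical bias. Hence AKNN outputs $-1$ at its center. ∎

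## Appendix B: Sharp constants

### B.1 Formal statement

Cases 2 and 3 of Theorem 4 follow from three assertions about a VC class $\mathcal B$.

**(U)** For each $\zeta>0$ there is a $k$ such that $Z(\eta_n)\le(2+\zeta)\log(T_k(n)\log n)$ with probability $1-o(1)$, uniformly in $P$.

**(L1)** Suppose chains have unbounded size, and fix $\zeta>0$. For every estimator, some $P$ gives $Z\ge(2-\zeta)\log\log n$ with probability $1-o(1)$.

**(L2)** Suppose stars have unbounded size, and fix $k\ge1$ and $\zeta>0$. For every estimator, some $P$ gives $Z\ge(2-\zeta)\log T_k(n)$ with probability $1-o(1)$.

In case 2, Lemma 5(a) gives $T_k(n)\le2^{sk}$, so (U) matches (L1). In case 3, $n\le T_k(n)\le(n+1)^{\mathrm{VC}(\mathcal B)}$, so the extra factor $\log n$ in (U) is negligible. Since $T_k$ increases with $k$, a diagonal argument gives the statement with $k_n$. The statement with $\rho$ follows directly from (U) and (L2).

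### B.2 Proof of the upper bound

We apply Hoeffding's inequality to a net and show that rounding to the net costs little. The additive term $CH$ in (F4) would spoil the constant, so we first shrink it.

**Lemma 8.** For each $\theta\in(0,1)$ there is a $K_\theta$ such that, under the hypotheses of (F4), with probability at least $1-3e^{-H}$,

$$\sup_{E\in\mathcal E}|\#_n(E)-nP(E)|\le\theta H+K_\theta\sqrt{nqH}.$$

*Proof.* Let $M\ge1/\theta$ be a large integer depending only on $\theta$. If $nq\ge H/M$, then (F4) suffices.

Otherwise, draw $Mn$ points. By (F4) and a Chernoff bound, except with probability $2e^{-H}$, each member of $\mathcal E$ holds at most $CH$ of them and the union holds at most $C\Lambda H$. By Sauer's lemma, there are then at most $(C\Lambda H/d)^d\le e^{CH}$ traces.

Obtain the actual sample by choosing $n$ of the $Mn$ indices at random. It contains at least $\theta H$ indices of a given trace with probability at most $2^{CH}M^{-\theta H}$. For $M$ large, the union bound over traces is at most $e^{-H}$. Outside these events, both $\#_n(E)$ and $nP(E)$ lie in $[0,\theta H]$ for every $E$. ∎

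*Proof of (U).* Let $d\ge1$ bound the VC dimensions of $\mathcal B$ and of the class

$$\{(B\setminus B')\times\{y\}:\ B\in\mathcal B,\ B'\in\mathcal B\cup\{\emptyset\},\ y=\pm1\}.$$

Fix $0<\theta\le1/12$ and put $K=K_{\theta/d}$. Choose $\epsilon\le\theta$ with $K\sqrt{d\epsilon}\le\theta$. Let $k=\lceil Cd/\epsilon\rceil$, with $C\ge1$ as in (F3), and set $t=2\log(T_k(n)\log n)$.

For each $p=2^ik/n<1$ with $i\ge0$, let $\mathcal B_p=\{B:p<\mu(B)\le2p\}$ and $R_p=t+\sqrt{npt}$. There are $O(\log n)$ such scales. Write $S(B)=\#_n(B)(\eta_n(B)-\eta(B))$.

*The net.* In each $\mathcal B_p$, take a maximal family with pairwise distances $\mu(B\triangle B')>\epsilon p$. By (F3), these nets have $O(e^{t/2})$ members in total. Apply Hoeffding's inequality conditionally on the count, and Bernstein's inequality to the count. With probability $1-o(1)$, every net member $B_0\in\mathcal B_p$ satisfies

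$$S(B_0)^2\le(1+\theta)\,t\,\#_n(B_0),\qquad|\#_n(B_0)-n\mu(B_0)|\le2R_p.\tag{6}$$

The two failure probabilities per member are $2e^{-(1+\theta)t/2}$ and $2e^{-t}$.

*The differences.* Apply Lemma 8 with accuracy $\theta/d$, $H=dt$ and $q=\epsilon p$ to the events $E=(B\setminus B')\times\{y\}$, where $B,B'\in\mathcal B_p$ and $\mu(B\triangle B')\le\epsilon p$.

The hypothesis $H\ge d\log\Lambda$ holds for large $n$. If stars are unbounded, take $\Lambda=n$ and use $q\ge1/n$ and $t\ge\log n$. If stars have size at most $s$, Lemma 5(a) allows the constant $\Lambda=2s/\epsilon$, while $t\to\infty$.

Since $e^{-H}\le(\log n)^{-2}$, with probability $1-o(1)$ we have at every scale

$$|\#_n(E)-nP(E)|\le\theta R_p.\tag{7}$$

The same argument with $q=k/n$ and $B'=\emptyset$ gives $\#_n(B)\le3\theta t$ whenever $\mu(B)\le k/n$, for large $n$. These sets contribute at most $12\theta t\le t$ to the loss.

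*Rounding.* Let $B\in\mathcal B_p$, and take a net member $B_0$ with $\mu(B\triangle B_0)\le\epsilon p$. Then $|\eta(B)-\eta(B_0)|\le2\epsilon$. The difference $S(B)-S(B_0)$ is the sample sum of the mean-zero function

$$(1_{B\setminus B_0}-1_{B_0\setminus B})(Y-\eta(B))+1_{B_0}\,(\eta(B_0)-\eta(B)).$$

Center its two terms separately. Then (6) and (7) give

$$|S(B)-S(B_0)|\le12\theta R_p,\qquad\#_n(B\triangle B_0)\le\theta np+4\theta R_p.$$

We may assume $N:=\#_n(B)>t/4$, since otherwise $B$ contributes at most $t$. The count estimates give $N\ge np/2-3R_p\ge np/4-12t$, so $np\le CN$. Consequently $R_p\le C\sqrt{tN}$ and $\#_n(B_0)\le(1+C\theta)N$. Now (6) yields $S(B)^2\le(1+C\theta)\,tN$. Taking $\theta$ small proves (U). ∎

### B.3 Proof of the lower bounds

Both bounds use a finitely supported $\mu$. The biases of its atoms are drawn independently and uniformly from $[-\theta,\theta]$, for a fixed small $\theta\in(0,1/4)$. Given the data, the estimates are fixed and the biases are still independent. (For a randomized estimator, condition on its coins too.) If the loss is large with probability $1-o(1)$ under this prior, the same holds for some fixed choice of biases.

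**Lemma 9.** Give each atom $v$ a number $b_v$ such that, uniformly in $v$, $b_v\to\infty$ and $b_v/(n\mu(v))\to0$. Put

$$\beta_v^2=\frac{2(1-3\theta)\,b_v}{n\mu(v)}.$$

Call $v$ *typical* if $\#_n(v)\ge(1-\theta)n\mu(v)$ and each of the two events $\pm(\eta(v)-\eta_n(v))\ge\beta_v$ has posterior probability at least $e^{-b_v}$. Then each atom is typical with probability $1-o(1)$, uniformly in $v$.

*Proof.* Write $N=\#_n(v)$, $\bar y=\eta_n(v)$ and $\beta=\beta_v$. With probability $1-o(1)$, we have $|N-n\mu(v)|\le\theta n\mu(v)$ and $|\bar y|\le\theta-2\beta$. Then $N^{-1/2}\le\beta$ for large $n$.

On $[-\theta,\theta]$, the posterior density is proportional to $e^{-N\phi(u)}$, where $\phi(u)=\int_{\bar y}^u\frac{z-\bar y}{1-z^2}\,dz$. Hence

$$\frac{(u-\bar y)^2}2\le\phi(u)\le\frac{(u-\bar y)^2}{2(1-\theta^2)}.$$

The normalizing constant is at most $\sqrt{2\pi/N}$. Integrate over the points at distance between $\beta$ and $\beta+N^{-1/2}$ from $\bar y$, on either side. Each of the two events has posterior probability at least

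$$\frac1{\sqrt{2\pi}}\exp\left(-\frac{(\beta\sqrt N+1)^2}{2(1-\theta^2)}\right)\ge\exp\left(-(1+o(1))\frac{1-3\theta}{1-\theta}\,b_v\right)\ge e^{-b_v}.\qquad∎$$

*Proof of (L1).* Take a chain of size $\ell=\lfloor\log n/(2\log(1/\theta))\rfloor$, with $\mu(x_i)$ proportional to $\theta^{-i}$. Then $n\mu(x_i)\ge\sqrt n$, and $x_i$ carries at least a $1-\theta$ fraction of the mass of $B_i$. Apply Lemma 9 with $b_v=(1-\theta)\log\ell$. By Markov's inequality, at least half of the atoms are typical with probability $1-o(1)$.

Given such data, reveal $\eta(x_1),\eta(x_2),\dots$ in order. Once the earlier values are known, $\eta(B_i)$ is an affine function of $\eta(x_i)$ with slope at least $1-\theta$. For typical $x_i$, one of the two events in Lemma 9 therefore forces $|\hat\eta(B_i)-\eta(B_i)|\ge(1-\theta)\beta_{x_i}$.

The chance that this never happens is at most $(1-\ell^{\theta-1})^{\ell/2}\to0$. When it does happen, $Z\ge2(1-3\theta)(1-\theta)^4\log\ell$. Since $\log\ell\sim\log\log n$, taking $\theta$ small proves (L1). ∎

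*Proof of (L2).* The small traces may overlap heavily, so their errors need not be independent. We weight each point according to how much information it carries about the trace containing it.

*Step 1: a partite family.* Take a point set attaining $T_k(n)$. If it has more than $m=\lfloor n/\log^4n\rfloor$ points, keep a random $m$ of them. Each trace of size at most $k$ survives intact with probability at least $((m-k)/n)^k$.

Next keep only the most common nonzero trace size $r$. Color the points with $r$ colors at random, and keep the traces with one point of each color. Each of these two steps loses a factor depending only on $k$. So there is a family $\mathcal H$ of traces $h=(h_1,\dots,h_r)$ on at most $m$ points, where $h_j$ has color $j$, with

$$\log|\mathcal H|\ge\log T_k(n)-O(\log\log n).$$

*Step 2: regularization.* Let $\nu$ be uniform on $\mathcal H$. For $I\subseteq\{1,\dots,r\}$, write $\nu(h_I)$ for the probability of agreeing with $h$ on the coordinates in $I$, and use the corresponding conditional notation. For $I\subseteq\{1,\dots,j-1\}$,

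$$\mathbb E_{h\sim\nu}\,\frac{\nu(h_j\mid h_I)}{\nu(h_j\mid h_{<j})}\le1.$$

There are fewer than $2^r$ such pairs $(j,I)$. So for at least half of $\mathcal H$, all these ratios are at most $2^{r+1}$.

Group those traces by the integers $a_j=\lfloor-\log\nu(h_j\mid h_{<j})\rfloor$, which lie in $[0,k\log n]$. Let $G$ be the largest group. For large $n$, $\nu(G)\ge(\log n)^{-k-1}$. The chain rule gives $\sum_ja_j\ge\log|\mathcal H|-r$. It also gives, for every $h\in G$ and every $I$,

$$\nu(h_I)\le2^{r(r+1)}\exp\Big(-\sum_{j\in I}a_j\Big).\tag{8}$$

*Step 3: the distribution.* Call color $j$ *active* if $a_j\ge2\sqrt{\log n}$. Put $b_j=a_j-\sqrt{\log n}$ for active colors and $b_j=0$ otherwise. Since $T_k(n)\ge n$,

$$b:=\sum_jb_j\ge(1-o(1))\log T_k(n).$$

Give each point of color $j$ mass $b_jL/n$, with $L$ chosen to make the total mass one. Then $L\ge n/(mk\log n)\to\infty$. Apply Lemma 9 with $b_v=b_j$ on the active colors. All atoms have the same value $\beta_v=\beta$, where $\beta^2=2(1-3\theta)/L$.

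For $h\in G$, fix $B_h\in\mathcal B$ with trace $h$. Then

$$\eta(B_h)=\sum_{j\text{ active}}\frac{b_j}b\,\eta(h_j).$$

Let $y_h$ be the same weighted sum of the empirical biases $\eta_n(h_j)$.

By Markov's inequality, with probability $1-o(1)$ at least half of the traces in $G$ have all their active points typical. Condition on such data. For at least half of these traces, $\hat\eta(B_h)$ lies on the same side of $y_h$. The two sides are treated identically, so suppose $\hat\eta(B_h)\le y_h$ on a set $G'$ of such traces with $|G'|\ge|G|/4$.

*Step 4: a second moment.* Call a typical atom $v$ *marked* if $\eta(v)\ge\eta_n(v)+\beta$. Under the posterior, marks are independent. By discarding some at random, we may assume that a typical atom of color $j$ is marked with probability exactly $e^{-b_j}$.

Let $W$ count the traces in $G'$ whose active points are all marked. For independent uniform $h,h'\in G'$, (8) gives

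$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=\mathbb E\exp\Big(\sum_{j:\,h_j=h'_j}b_j\Big)\le1+\sum_{I}\frac{2^{r(r+1)}}{\nu(G')}\exp\Big(\sum_{j\in I}(b_j-a_j)\Big),$$

where $I$ ranges over nonempty sets of active colors. The sum is $O\big((\log n)^{k+1}e^{-\sqrt{\log n}}\big)=o(1)$. By Chebyshev's inequality, $W>0$ with posterior probability $1-o(1)$.

A trace counted by $W$ satisfies $\eta(B_h)\ge y_h+\beta\ge\hat\eta(B_h)+\beta$ and $\#_n(B_h)\ge(1-\theta)bL$. Therefore

$$Z\ge2(1-\theta)(1-3\theta)\,b.$$

Taking $\theta$ small proves (L2) and completes the proof of Theorem 4. ∎
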